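\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{The Critical Radius for Distribution-Free Testing of\\ Covariance Operators in Trace Norm}
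\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance operators are a standard means of comparing two distributions, and the trace norm of their difference is the analogue of the total variation distance. However, the smallest difference that a test can detect in this norm has not been determined without distributional assumptions, even in $\R^d$. We determine it, up to absolute constants, for arbitrary distributions on the unit ball of a Hilbert space. The result holds at fixed power, for every bound on the eigenvalues, every pair of sample sizes and every significance level, and it shows that the problem is exactly as hard as its special case for discrete distributions. In $\R^d$, detecting a difference $\eps$ takes of order $d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2$ samples, whereas guarantees in Hilbert--Schmidt norm yield $d/\eps^2$. With equal sample sizes and eigenvalues decaying as $j^{-\beta}$, the parametric rate is attainable if and only if $\beta\ge1+1/\sqrt2$. The optimal test is computed from the Gram matrix and is valid at every sample size. Our formula also appears to be new for discrete distributions, where shape-dependent two-sample rates were known only up to logarithmic factors.
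\end{abstract}
\setlength{\parskip}{4pt}

\section{Introduction}
Two-sample covariance testing \citep{Panaretos10,LiChen12} is the problem of deciding, from samples of two distributions $P$ and $Q$ on a Hilbert space $\Hk$, whether the operators $C_P=\E_{X\sim P}[X\otimes X]$ and $C_Q=\E_{Y\sim Q}[Y\otimes Y]$, or their centered versions, are equal. In machine learning the observations are usually bounded feature vectors, such as normalized embeddings or the features $k(\cdot,x)$ of a kernel $k$. The operator $C_P$ then serves as a representation of the data distribution \citep{Bach23}. Little beyond boundedness can be assumed about such features. In particular, they need not be Gaussian or have independent coordinates.

Most guarantees for this problem measure the alternative by the Hilbert--Schmidt norm $\norm{C_P-C_Q}_2$, which for kernel features is the maximum mean discrepancy \citep{Gretton12} of $k^2$. This norm is insensitive to differences that are spread over many directions. Two operators of unit trace on $\R^d$ can have orthogonal ranges and still be at Hilbert--Schmidt distance $2/\sqrt d$. The trace norm,
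$$\norm{C_P-C_Q}_1=\sup_{\norm{A}\le1}\big\{\E\inner{X}{AX}-\E\inner{Y}{AY}\big\},$$
puts such operators at distance $2$. It has been considered for functional data \citep{Pigoli14} and proposed as a kernel metric between distributions \citep{Castellanos25}. A trace distance $\eps$ implies a Hilbert--Schmidt distance of only $\eps/\sqrt d$, so distribution-free Hilbert--Schmidt guarantees require $d/\eps^2$ samples. That many samples suffice to estimate both operators.

One special case is known to be much cheaper. If $P$ and $Q$ are supported on an orthonormal basis, the problem is closeness testing of discrete distributions in $\ell^1$ \citep{Batu00}, which takes of order $d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2$ samples \citep{Chan14}. The optimal discrete tests count repeated symbols and downweight the frequent ones. For general vectors no observation need repeat, the dominant directions are known only approximately, and $C_P$, $C_Q$ and their estimates do not commute. The question is whether these features make the problem harder. We show that they cost no more than a constant factor.

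\subsection{Contributions}
Our results concern $m$ observations from $P$ and $n\le m$ observations from $Q$.

\noindent\emph{(i)} In Section~\ref{sec:test}, we construct a test that is valid for all bounded $P,Q$ with $C_P=C_Q$. It uses the covariance of a subsample as a preconditioner. The regularized empirical covariance $\Ch+tI$ of $m$ points is known to approximate its population version multiplicatively when $t\gtrsim(\log m)/m$ \citep[see, e.g.,][Lemma A.1]{Sterge21}. Optimal testing requires $t\asymp1/m$, where this approximation can fail. We replace it by a mean-square bound in each fixed direction (Lemma~\ref{lem:stab}) and by a variance bound that holds for every preconditioner, commuting or not (Lemma~\ref{lem:var}).

\noindent\emph{(ii)} In Section~\ref{sec:main}, we give a formula for the minimax separation radius when the eigenvalues of $C_P$ are bounded by an arbitrary sequence. The upper and lower bounds match up to absolute constants in the sequence, in both sample sizes and in the level. The lower bound uses only discrete distributions. We then derive the rates in $\R^d$ and under polynomial decay of the eigenvalues.

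\subsection{Related Work}
Covariance testing in Hilbert--Schmidt norm has been studied extensively under Gaussian or factor models \citep{Panaretos10,LiChen12,CaiMa13}. For bounded data, one can apply a mean test to $X\otimes X$, with the nonasymptotic guarantees of \citet{Blanchard21}. The constructions closest to ours are regularized kernel mean tests \citep{Harchaoui07,Hagrass24,Choi26}, which also precondition by an estimated covariance. Their optimality is established over smoothness classes of alternatives. When they are applied to $X\otimes X$, the relevant spectrum is that of the fourth-moment operator, whereas our rates involve only the spectrum of $C_P$.

For discrete distributions, the worst-case complexity is known for equal sample sizes \citep{Batu00,Valiant11,Chan14}, for unequal sizes \citep{Bhattacharya15,DK16}, and for small error probabilities \citep{DGKPP21}. The last work makes both error probabilities small, while we fix the power. In the one-sample problem, the dependence on the shape of the distribution is governed by a truncated $2/3$-quasinorm \citep{VV17,Balakrishnan19,Chhor22}. In the two-sample problem, \citet{DK16} give a shape-dependent upper bound with polylogarithmic factors, and \citet{LamWeil22} determine a local rate up to logarithmic factors, for equal sample sizes and a fixed level. Their local classes constrain the probabilities from both sides. Ours bound them from above, as is customary for eigenvalues, and for these classes we obtain the exact order.

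The trace distance is also tested in quantum state certification \citep{Badescu19,ODonnell25}. There one receives copies of a state in place of vectors, and the complexity is of order $d/\eps^2$. The quadratic form underlying our test is a regularized version of the Bures $\chi^2$-divergence used by \citet{Badescu19}. We also borrow the flattening of frequent symbols from \citet{DK16}, the validation of a learned witness on fresh data from \citet{Kubler22}, testing by betting from \citet{Shekhar24}, and spectral truncation from \citet{Catoni12} and \citet{Minsker18}.

\section{Definitions and Notation}
Throughout, $\Hk$ is a real separable Hilbert space and $(x\otimes y)z=\inner{y}{z}x$. The trace, Hilbert--Schmidt and operator norms are $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}$. For sequences, $\norm{\cdot}_1$ is the $\ell^1$ norm. We write $A\preceq B$ if $B-A$ is positive. The eigenvalues of a positive compact operator $C$ are $\mu_1(C)\ge\mu_2(C)\ge\cdots$, padded with zeros. We set $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

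Let $\mathcal S$ be the Hilbert space of self-adjoint Hilbert--Schmidt operators on $\Hk$, with $\inner{A}{B}=\tr(AB)$. For a bounded positive operator $M$ on $\Hk$ and $A\in\mathcal S$, define
$$\J_MA=\tfrac12(MA+AM),\qquad \norm{A}_M^2=\inner{A}{\J_MA}=\tr(MA^2).$$
The operator $\J_M$ is self-adjoint on $\mathcal S$ and linear in $M$. If $aI\preceq M\preceq bI$, then $aI\preceq\J_M\preceq bI$.

\section{Covariance Testing and a Preconditioned Test}
Let $\cP$ denote the set of Borel probability measures on the closed unit ball of $\Hk$.

\begin{assumption}\label{as:data}
We observe independent samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$, where $P,Q\in\cP$ and $n\le m\le\infty$. The value $m=\infty$ means that $P$ is known. The level satisfies $0<\alpha\le1/4$.
\end{assumption}

Assumption~\ref{as:data} covers the features of any measurable kernel with a separable reproducing kernel Hilbert space and $k(x,x)\le1$. We abbreviate
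$$L=\log(1/\alpha),\qquad h=\sqrt L/n,\qquad \Delta=C_P-C_Q,\qquad \Sigma=C_P+C_Q.$$

\subsection{The Testing Problem}
A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ for all $P,Q\in\cP$ with $C_P=C_Q$. This null hypothesis allows $P\ne Q$. For a class $\mathcal C\subset\cP$, the \emph{critical radius} $\eps^*(\mathcal C)$ is the infimum of those $\eps$ for which some test of level $\alpha$ rejects with probability at least $3/4$ whenever
$$P\in\mathcal C,\qquad Q\in\cP,\qquad\norm{C_P-C_Q}_1\ge\eps.$$
Since $\norm{\Delta}_1\le2$, we always have $\eps^*(\mathcal C)\le2$. The classes of interest are
$$\cP(\lambda)=\{P\in\cP:\mu_j(C_P)\le\lambda_j\text{ for all }j\}.$$

\begin{assumption}\label{as:env}
The sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$ has at most $\dim\Hk$ nonzero terms, and its sum $\tau$ satisfies $L/n\le\tau\le1$.
\end{assumption}

The upper bound on $\tau$ matches the constraint $\tr C_P\le1$. The lower bound excludes only the case in which the basic sampling error $\sqrt{L\tau/n}$ exceeds $\tau$ itself.

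\subsection{The Test}\label{sec:test}
We describe the test for four independent batches: $m$ points $X_i^{(0)}\sim P$, and $n$ pairs $(X_i^{(b)},Y_i^{(b)})\sim P\times Q$ for each $b=1,2,3$. These are available once $m$ and $n$ are replaced by $\lfloor m/4\rfloor$ and $\lfloor n/4\rfloor$. The parameters are a radius $\varrho>0$ and a \emph{weight}
\begin{equation}\label{eq:weight}
w(x)=\int_{[16/m,\infty)}\frac{d\nu(u)}{x+u},\qquad x\ge0,
\end{equation}
where $\nu$ is a positive measure with $0<w(0)<\infty$. Both $xw(x)$ and $1/w(x)$ are nondecreasing. The restriction on the support of $\nu$ reflects the fact that $m$ points do not resolve eigenvalues below $1/m$.

The first two batches define the preconditioner. Let $\Ch=\frac1m\sum_iX_i^{(0)}\otimes X_i^{(0)}$, with $\Ch=C_P$ if $m=\infty$, and put
$$\Phi=16I+w(\Ch)^{-1},\qquad M=\Phi+\sum_{i=1}^n\big(X_i^{(1)}\otimes X_i^{(1)}+Y_i^{(1)}\otimes Y_i^{(1)}\big).$$
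The next batch defines the witness
$$\Ah=\J_M^{-1}\sum_{i=1}^n\big(X_i^{(2)}\otimes X_i^{(2)}-Y_i^{(2)}\otimes Y_i^{(2)}\big).$$
In an eigenbasis of $M$, this divides each entry of the empirical difference by the average of the two corresponding eigenvalues. The last batch validates the witness. Let $\psi$ be the projection of $\R$ onto $[-1/4,1/4]$, and for a bounded self-adjoint $A$ let
$$W(A)=\prod_{i=1}^n\Big(1+\inner{X_i^{(3)}}{\psi(A)X_i^{(3)}}-\inner{Y_i^{(3)}}{\psi(A)Y_i^{(3)}}\Big).$$
The test rejects if
\begin{equation}\label{eq:test}
W\big(10^{-6}\Ah\big)\vee W\Big(-\frac{L}{12n\varrho}I\Big)\ge\frac2\alpha .
\end{equation}
The second witness detects an excess of trace in $C_Q$. For finite $m$, all these operators leave the span of the data invariant, so the test can be computed from the Gram matrix in $O(m^3)$ operations. The next result, proved in Section~\ref{pf:prop}, gives its level and power.

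\begin{proposition}\label{prop:test}
The test \eqref{eq:test} has level $\alpha$. Moreover, there is an absolute constant $K_0$ with the following property. Let $\mu_j=\mu_j(C_P)$, and suppose that
\begin{itemize}
\item[1.] $\varrho\ge L/n$ and $\tr C_P\le n\varrho^2/L$;
\item[2.] $\sum_j\mu_j^2w(\mu_j)^2\le h^2$;
\item[3.] for some integer $\ell\ge0$, $\sum_{j>\ell}\mu_j\le\varrho$ and $h^2\sum_{j\le\ell}\big(1+1/w(\mu_j)\big)\le\varrho^2$.
\end{itemize}
Then the test rejects with probability at least $0.9$ for every $Q\in\cP$ with $\norm{\Delta}_1\ge K_0\varrho$.
\end{proposition}

\section{The Critical Radius: Main Results}\label{sec:main}
The conditions of Proposition~\ref{prop:test} involve only the eigenvalues of $C_P$. In this section we optimize the weight and show that no test improves on the result.

\subsection{Arbitrary Eigenvalue Bounds}
Define
$$T_\ell=\sum_{j>\ell}\lambda_j,\qquad S_\ell=\sum_{j\le\ell}\lambda_j^{2/3},\qquad R_m=\Big(\sum_j\big(\lambda_j\wedge\tfrac1m\big)^2\Big)^{1/2},$$
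with $R_\infty=0$, and let $\rho=\rho_0+\rho_1+\rho_2$, where
$$\rho_0=\sqrt{\frac{L\tau}{n}},\qquad
\rho_1=\inf_{\ell\ge0}\Big\{T_\ell+\frac{L^{1/4}}{\sqrt n}S_\ell^{3/4}\Big\},\qquad
\rho_2=\inf_{\ell\ge0}\Big\{T_\ell+\frac{L^{1/4}}{\sqrt n}\sqrt{\ell R_m}\Big\}.$$
The following theorem is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:env},
$$\eps^*(\cP(\lambda))\asymp\rho.$$
More precisely, there are absolute constants $c,K>0$ for which the following hold.
\begin{itemize}
\item[(i)] There is a test of level $\alpha$ that rejects with probability at least $0.9$ whenever $P\in\cP(\lambda)$, $Q\in\cP$ and $\norm{C_P-C_Q}_1\ge K\rho$.
\item[(ii)] Suppose a test rejects with probability at most $\alpha$ whenever $P=Q\in\cP(\lambda)$. Then it rejects with probability less than $3/4$ for some $P,Q\in\cP(\lambda)$ with $\norm{C_P-C_Q}_1\ge c\rho$. This remains true if all distributions are required to be symmetric and supported on $\{0,\pm e_1,\pm e_2,\dots\}$, for a known orthonormal basis $(e_i)$.
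\item[(iii)] Let $L'=L+\log\log(en)$. There is a single test of level $\alpha$ that satisfies (i) for every $\lambda$ with $L'/n\le\tau\le1$, with $L$ replaced by $L'$ in $\rho$.
\end{itemize}
The same statements hold if $C_P$ and $C_Q$ are replaced throughout by the centered covariance operators.
\end{theorem}

\begin{remark}
\emph{(i)} The term $\rho_0$ is the cost of testing the trace alone. The sum $\rho_0+\rho_1$ is the one-sample rate, since $\rho_2=0$ for $m=\infty$. At a fixed level, it is the truncated $2/3$-quasinorm rate of \citet{VV17}, applied to the eigenvalues. The term $\rho_2$ is the cost of not knowing $P$. Directions of variance below $1/m$ cannot be identified from the first sample, so they act as noise of size $R_m$. Terms of this kind appear for discrete distributions in \citet{DK16} and \citet{LamWeil22}.

\noindent\emph{(ii)} Consider distributions on $\{0,1,2,\dots\}$, and map the symbol $0$ to the origin and the symbol $j\ge1$ to $e_j$. The $\ell^1$ distance then lies between $\norm{\Delta}_1$ and $2\norm{\Delta}_1$. The signs in Theorem~\ref{thm:main}\emph{(ii)} carry no information. Hence $\rho$ is also the critical radius for discrete closeness testing when the sorted probabilities of the nonzero symbols under $P$ are bounded by $\lambda$.
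\end{remark}

\subsection{Finite Dimension and Polynomial Decay}
The next two corollaries are proved in Sections~\ref{pf:dim} and~\ref{pf:poly}.

\begin{corollary}[Finite dimension]\label{cor:dim}
Let $\Hk=\R^d$ and $n\ge L$. Under Assumption~\ref{as:data},
$$\eps^*(\cP)^2\asymp1\wedge\Big(\frac Ln+\frac{d\sqrt L}{n\sqrt{d\wedge m}}\Big).$$
In particular, if $m=n$ and $\eps$ is below an absolute constant, the sample size necessary and sufficient to detect a trace distance $\eps$ is
$$n\asymp\frac{d^{2/3}L^{1/3}}{\eps^{4/3}}+\frac{\sqrt{dL}+L}{\eps^2}.$$
\end{corollary}

\begin{corollary}[Polynomial decay]\label{cor:poly}
Let $\dim\Hk=\infty$, $n\ge L$, and $\lambda_j=j^{-\beta}/\sum_ii^{-\beta}$ with $\beta>1$. Under Assumption~\ref{as:data}, the following hold with constants depending only on $\alpha$ and $\beta$.
\begin{itemize}
\item[(i)] For all $m\ge n$,
$$\eps^*(\cP(\lambda))\asymp n^{-\frac{\beta-1}{2\beta-1}}m^{-\frac{\beta-1}{2\beta}}+
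\begin{cases}
n^{-\frac{2\beta-2}{2\beta-1}},&\beta<3/2,\\
n^{-1/2}(\log n)^{3/4},&\beta=3/2,\\
n^{-1/2},&\beta>3/2.
\end{cases}$$
\item[(ii)] For $m=n$,
$$\eps^*(\cP(\lambda))\asymp
\begin{cases}
n^{-\frac{(\beta-1)(4\beta-1)}{2\beta(2\beta-1)}},&\beta<1+1/\sqrt2,\\
n^{-1/2},&\beta\ge1+1/\sqrt2.
\end{cases}$$
\end{itemize}
\end{corollary}

\begin{remark}
\emph{(i)} The sample size in Corollary~\ref{cor:dim} is the expression found by \citet{DGKPP21} for an alphabet of $d$ symbols, although a covariance matrix has of order $d^2$ parameters. A reference sample of size $m\ge d$ is as useful as knowing $P$.

\noindent\emph{(ii)} For $3/2<\beta<1+1/\sqrt2$, the one-sample problem has the parametric rate and the balanced two-sample problem does not. For $\beta<3/2$, the one-sample rate is recovered exactly when $m\gtrsim n^{2\beta/(2\beta-1)}$.
\end{remark}

\section{Discussion}
We have determined the critical radius for testing equality of covariance operators in trace norm, assuming only that the observations are bounded. Under any bound on the eigenvalues, discrete distributions are the least favorable ones up to a constant factor.

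Three questions remain. First, the power is fixed. It can be raised to $1-\delta$ by running the test on $\lceil\log(1/\delta)\rceil$ disjoint subsamples with a Bonferroni correction, but we do not claim that this dependence on $\delta$ is optimal. Second, we do not know whether the $\log\log n$ term in Theorem~\ref{thm:main}\emph{(iii)} is necessary. Third, the upper bound holds for every bounded kernel, while the lower bound uses orthogonal features, so a particular kernel may admit a smaller radius. We have not optimized the numerical constants. The factor $10^{-6}$ in \eqref{eq:test} can be tuned on the first three batches without affecting the level.

\section{Proofs}
The auxiliary lemmas used in this section are stated and proved in Appendix~\ref{app}.

\subsection{Proof of Proposition~\ref{prop:test}}\label{pf:prop}
\emph{Level.} Condition on the first three batches. The factors of $W(A)$ are independent and positive, with mean $1+\tr(\Delta\psi(A))$, which equals $1$ when $\Delta=0$. Markov's inequality and a union bound over the two witnesses give level $\alpha$.

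\noindent\emph{Power.} For a bounded self-adjoint $A$, put
$$g(A)=n\tr(\Delta A),\qquad v(A)=n\tr(\Sigma A^2).$$
By Lemma~\ref{lem:bet}, it suffices to show that with probability at least $0.95$ one of the two witnesses satisfies
\begin{equation}\label{eq:good}
g(A)\ge240L\qquad\text{and}\qquad v(A)\le g(A)/6.
\end{equation}
Let $\Delta_+$ be the positive part of $\Delta$. Since $\norm{\Delta}_1=2\tr\Delta_+-\tr\Delta$, either $-\tr\Delta\ge K_0\varrho/2$ or $\tr\Delta_+\ge K_0\varrho/4$.

In the first case, let $s=-\tr\Delta$ and $A=-\frac{L}{12n\varrho}I$. Using $\tr\Sigma=2\tr C_P+s$ and condition 1,
$$g(A)=\frac{Ls}{12\varrho}\ge\frac{K_0L}{24},\qquad
\frac{v(A)}{g(A)}=\frac{L}{12n\varrho}\Big(\frac{2\tr C_P}{s}+1\Big)\le\frac{\varrho}{6s}+\frac1{12}.$$
Thus \eqref{eq:good} holds for large $K_0$. From now on, assume $\tr\Delta_+\ge K_0\varrho/4$.

\noindent\emph{Step 1: batch $0$.} Define
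$$\bar M=\Phi+n\Sigma,\qquad\bar A=\J_{\bar M}^{-1}(n\Delta),\qquad G=\norm{\bar A}_{\bar M}^2,\qquad\Omega=n^2\norm{C_P^{1/2}w(\Ch)C_P^{1/2}}_2^2.$$
These depend only on batch $0$. Let $B$ be the projection onto the eigenvectors of the $\ell$ largest positive eigenvalues of $\Delta$, or of all its positive eigenvalues if there are fewer. Since $\Delta\preceq C_P$, the min--max principle gives $\mu_j(\Delta_+)\le\mu_j$. Therefore, for $K_0\ge8$,
$$\tr(B\Delta)\ge\tr\Delta_+-\varrho\ge K_0\varrho/8,\qquad
\tr(B\Sigma)=2\tr(BC_P)-\tr(B\Delta)\le2\tr C_P.$$
By Lemma~\ref{lem:pilot}\emph{(ii)}, Ky Fan's maximum principle, and conditions 1 and 3,
$$\E\norm{B}_{\bar M}^2=\E\tr(\bar MB)\le16\ell+\sum_{j\le\ell}\frac1{w(\mu_j)}+2n\tr C_P\le\frac{18\varrho^2}{h^2}.$$
The Cauchy--Schwarz inequality gives $n\tr(B\Delta)=\inner{B}{\J_{\bar M}\bar A}\le\norm{B}_{\bar M}\sqrt G$. Also, $\E\Omega\le4L$ by Lemma~\ref{lem:pilot}\emph{(i)} and condition 2. By Markov's inequality, with probability at least $0.98$ we have
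$$G\ge\frac{n^2(K_0\varrho/8)^2}{1800\varrho^2/h^2}=\frac{K_0^2L}{115200}\qquad\text{and}\qquad\Omega\le400L.$$
For large $K_0$, this implies
\begin{equation}\label{eq:G}
G\ge10^{11}L\qquad\text{and}\qquad64\Omega\le G.
\end{equation}
Fix batch $0$ so that \eqref{eq:G} holds. All remaining expectations are conditional on it.

\noindent\emph{Step 2: batch $1$.} Let $A_1=\J_M^{-1}(n\Delta)$ and $G_1=g(A_1)=\norm{A_1}_M^2$. Apply Lemma~\ref{lem:stab} on $\mathcal S$, with $\Psi=\J_\Phi$, $y=n\Delta$, and the $2n$ summands $\J_{x\otimes x}$ as $x$ ranges over batch $1$. It gives $\E\norm{A_1-\bar A}_{\bar M}^2\le v(\bar A)\le G$, so that $\E\norm{A_1}_{\bar M}^2\le4G$. Since $n\Sigma\preceq\bar M$ and $G_1=\inner{\J_{\bar M}\bar A}{A_1}$, it follows that
\begin{equation}\label{eq:A1}
\E v(A_1)\le4G,\qquad\E G_1\le2G.
\end{equation}
In the other direction, $G=\inner{\J_MA_1}{\bar A}\le\sqrt{G_1}\,\norm{\bar A}_M$ and $\E\norm{\bar A}_M^2=G$. Markov's inequality yields
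\begin{equation}\label{eq:G1}
\Pb\{G_1\ge G/100\}\ge0.99.
\end{equation}

\noindent\emph{Step 3: batch $2$.} Given $M$, the witness $\Ah$ is a sum of $2n$ independent terms and has mean $A_1$. By self-adjointness of $\J_M^{-1}$,
$$g(\Ah)=\sum_{i=1}^n\big(\inner{X_i^{(2)}}{A_1X_i^{(2)}}-\inner{Y_i^{(2)}}{A_1Y_i^{(2)}}\big).$$
Since $\inner{x}{A_1x}^2\le\inner{x}{A_1^2x}$ on the unit ball, \eqref{eq:A1} gives
\begin{equation}\label{eq:gvar}
\E\big(g(\Ah)-G_1\big)^2\le\E v(A_1)\le4G.
\end{equation}
Next, $v$ is a nonnegative quadratic form. Hence Lemma~\ref{lem:var} gives
\begin{align}
\E[v(\Ah)\mid M]&\le v(A_1)+n^2\int\norm{\J_M^{-1}(x\otimes x)}_\Sigma^2\,d(P+Q)(x)\nonumber\\
&\le v(A_1)+8n^2\norm{M^{-1/2}\Sigma M^{-1/2}}_2^2.\label{eq:vcond}
\end{align}
We write $\Sigma=2C_P-\Delta$ and bound the two parts separately. Since $M^{-1}\preceq w(\Ch)$,
$$n^2\norm{M^{-1/2}C_PM^{-1/2}}_2^2=n^2\norm{C_P^{1/2}M^{-1}C_P^{1/2}}_2^2\le\Omega.$$
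The operator $M$ is a multiple of the identity plus a compact operator, so it has an orthonormal eigenbasis, with eigenvalues $\gamma_i\ge16$. In this basis,
$$n^2\norm{M^{-1/2}\Delta M^{-1/2}}_2^2=\sum_{i,j}\frac{n^2\Delta_{ij}^2}{\gamma_i\gamma_j}\le\frac1{16}\sum_{i,j}\frac{2n^2\Delta_{ij}^2}{\gamma_i+\gamma_j}=\frac{G_1}{16}.$$
Substituting in \eqref{eq:vcond} and using \eqref{eq:G} and \eqref{eq:A1}, we obtain
\begin{equation}\label{eq:v}
\E v(\Ah)\le\E v(A_1)+64\Omega+\E G_1\le7G.
\end{equation}
By \eqref{eq:G1}, \eqref{eq:gvar} and \eqref{eq:v}, with conditional probability at least $0.97$,
$$g(\Ah)\ge G/100-20\sqrt G\ge G/200,\qquad v(\Ah)\le700G.$$
On this event, $A=10^{-6}\Ah$ satisfies $g(A)\ge500L$ and $v(A)\le0.14\,g(A)$. Thus \eqref{eq:good} holds with probability at least $0.95$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
We use the functions $F(t)$ and $\ell(t)$ of Lemma~\ref{lem:seq}. Note that Assumption~\ref{as:env} gives $L/n\le\rho_0$.

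\noindent\emph{(i)} If $n<8$, then $\rho\ge1/8$ and the statement is vacuous for $K>16$. Otherwise, dividing $m$ and $n$ by a constant increases $\rho$ and $L/n$ by at most a constant factor. We may therefore use the four batches of Section~\ref{sec:test}, provided we prove the statement with $\rho\vee(L/n)$ in place of $\rho$.

Let $s_*=1\wedge(h/R_m)$, and take any
\begin{equation}\label{eq:rs}
r\ge\rho\vee(L/n),\qquad s_*/2\le s\le s_*.
\end{equation}
Put $t=h^2/r$, $u=16/m$, $\varrho=19r$, and
$$w=\frac{w_1+w_2}{18},\qquad w_1(x)=\Big(\frac{t}{x+t+u}\Big)^{2/3},\qquad w_2(x)=\frac{su}{x+u},$$
with $w_2=0$ if $m=\infty$. This weight has the form \eqref{eq:weight}, because $a^{-2/3}$ is a constant multiple of $\int_0^\infty z^{-2/3}(a+z)^{-1}dz$. By monotonicity, it suffices to check the conditions of Proposition~\ref{prop:test} with $\lambda_j$ in place of $\mu_j$.

Condition 1 holds because $\varrho\ge\rho_0\vee(L/n)$. Since $r>\rho_1$, Lemma~\ref{lem:seq} gives $F(t)\le2r$ and
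$$\sum_j\lambda_j^2w_1(\lambda_j)^2\le tF(t)\le2h^2.$$
Also $\lambda_jw_2(\lambda_j)\le16s(\lambda_j\wedge\frac1m)$, so $\sum_j\lambda_j^2w_2(\lambda_j)^2\le256h^2$. Condition 2 follows from $\sqrt2+16\le18$.

For condition 3, use $r>\rho_2$ to choose $\ell_2$ with $T_{\ell_2}\le r$ and $h\ell_2R_m\le r^2$. Let $\ell=\ell(t)\wedge\ell_2$. By Lemma~\ref{lem:seq}, $T_\ell\le2r$ and $h^2\ell\le2r^2$. Every $j\le\ell$ has $\lambda_j>t$, and we distinguish two cases.
\begin{itemize}
\item If $\lambda_j>u$, then $1/w_1(\lambda_j)\le3(\lambda_j/t)^{2/3}$. These terms sum to at most $3F(t)/t\le6r^2/h^2$.
\item If $\lambda_j\le u$, then $1/w_2(\lambda_j)\le2/s\le4+4R_m/h$. These terms sum to at most $12r^2/h^2$.
\end{itemize}
Hence $h^2\sum_{j\le\ell}(1+1/w(\lambda_j))\le(2+18\cdot18)r^2\le\varrho^2$. The test therefore has power at least $0.9$ when $\norm{\Delta}_1\ge19K_0r$. Taking $r=\rho\vee(L/n)$ proves \emph{(i)}.

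\medskip
\noindent\emph{(ii)} Call $\eps$ \emph{undetectable} if the conclusion of \emph{(ii)} holds with $\eps$ in place of $c\rho$. We apply Lemma~\ref{lem:poisson} once for each term of $\rho$. Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. We use the identity
\begin{equation}\label{eq:poi}
\int\frac{d\Poi(y+\delta)\,d\Poi(y+\delta')}{d\Poi(y)}=e^{\delta\delta'/y}.
\end{equation}

\noindent\emph{The term $\rho_0$.} Let $N$ be the smallest integer with $\sum_{i\le N}\lambda_i\ge\tau/2$. For $i\le N$, set $p_i=\lambda_i/2$ and $q_i=(1+\eta)p_i$, where $\eta=\frac17\sqrt{L/(n\tau)}\le1$. Both vectors are admissible, and $\norm{p-q}_1\ge\rho_0/28$. By \eqref{eq:poi}, $1+\chi^2\le e^{4n\eta^2\tau}\le e^{L/10}$. So a constant multiple of $\rho_0$ is undetectable.

\noindent\emph{The term $\rho_1$.} Restrict attention to indices with $\lambda_j>0$. If $\sum_j\lambda_j^2\le h^2$, let $\theta=\lambda$. Otherwise, let $\theta_j=\lambda_j\wedge t^{1/3}\lambda_j^{2/3}$, where $t$ is chosen by continuity so that $\sum_j(\lambda_j^2\wedge t^{4/3}\lambda_j^{2/3})=h^2$. In both cases,
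$$\sum_j\theta_j^4/\lambda_j^2\le h^2\qquad\text{and}\qquad\rho_1\le2\norm{\theta}_1.$$
The second inequality follows from $\rho_1\le T_0$ in the first case, and from Lemma~\ref{lem:seq}\emph{(i)} and \emph{(iii)} in the second. Choose $N$ with $\sum_{i\le N}\theta_i\ge\norm{\theta}_1/2$, and set $p_i=\lambda_i/2$ and $q_i=p_i+\sigma_i\theta_i/6$. Both vectors are admissible, and $\norm{p-q}_1\ge\rho_1/24$. By \eqref{eq:poi},
$$1+\chi^2=\prod_{i\le N}\cosh\Big(\frac{4n\theta_i^2}{9\lambda_i}\Big)\le\exp\Big(\frac{8n^2h^2}{81}\Big)\le e^{L/10}.$$
So a constant multiple of $\rho_1$ is undetectable.

\noindent\emph{The term $\rho_2$.} It remains to show that either $\rho_2\lesssim\rho_0+\rho_1$ or a constant multiple of $\rho_2$ is undetectable. If $R_m\le4h$, apply Lemma~\ref{lem:seq}\emph{(ii)} with $r=\rho_0+\rho_1$ and take $\ell=\ell(t)$ in the definition of $\rho_2$. This gives $\rho_2\le2r+\sqrt8\,r$.

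Assume now that $R_m>4h$, so that $m<\infty$, and write $\bar\lambda_j=\lambda_j\wedge\frac1m$. By continuity, there is $t\in(0,1/m]$ such that $\theta_j=\lambda_j\wedge t$ satisfies
$$\sum_j\theta_j^2=hR_m.$$
For $\ell=\ell(t)$ we have $T_\ell\le\norm{\theta}_1$ and $\ell hR_m\le\ell t\norm{\theta}_1\le\norm{\theta}_1^2$. Thus $\rho_2\le2\norm{\theta}_1$, and we may assume $\norm{\theta}_1\ge150\rho_0$.

Let $j_0=\lceil L\rceil+3$. Since $L\ge\log4$, we have $j_0\le4L$. Using $m\ge n$,
$$\sum_{j\le j_0}\bar\lambda_j^2\le4h^2\le R_m^2/4,\qquad\sum_{j\le j_0}\theta_j\le4L/n\le\norm{\theta}_1/4.$$
Hence there is a finite $N$, at most the number of nonzero $\lambda_j$, such that $\mathcal I=\{j_0+1,\dots,j_0+8N\}$ satisfies
$$\sum_{j\in\mathcal I}\bar\lambda_j^2\ge R_m^2/2,\qquad\sum_{j\in\mathcal I}\theta_j\ge\norm{\theta}_1/2.$$
As in the discrete lower bounds of \citet{Valiant11} and \citet{LamWeil22}, we hide the perturbation by assigning the masses at random. Draw $J_1,\dots,J_N$ uniformly from $\mathcal I$, independently of each other and of the signs. For a small absolute constant $\eta\in(0,1]$, set
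$$p_i=\bar\lambda_{J_i}/16,\qquad q_i=p_i+\eta\sigma_i\theta_{J_i}/16.$$

We first check admissibility. If $\#\{i:J_i\le j\}\le j$ for every $j$, then the $j$th smallest of the $J_i$ is at least $j$, and both vectors are admissible. This count is zero for $j\le j_0$. For $j>j_0$ it is binomial with mean at most $j/8$, so it exceeds $j$ with probability at most $(e/8)^j\le e^{-j}$. Admissibility therefore fails with probability at most $e^{-j_0}\le\alpha/10$.

We next check the separation. The sum $\sum_i\theta_{J_i}$ has mean at least $\norm{\theta}_1/16$. Its variance is at most $hR_m\le h\tau\le\rho_0^2$. By Chebyshev's inequality, it is at least $\norm{\theta}_1/32$ with probability at least $1-(32/150)^2\ge0.95$. So, with probability at least $0.9$, both vectors are admissible and $\norm{p-q}_1\ge\eta\rho_2/1024$.

Finally, we bound $\chi^2$. The $N$ pairs of counts are i.i.d.\ under each hypothesis. Let $f_0$ and $f_1$ be their probability mass functions, and put
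$$x=8mp_1,\qquad y=8np_1,\qquad\delta=8n|q_1-p_1|.$$
Then $0\le\delta\le y\le x\le1/2$. With $\pi_b(z)=e^{-z}z^b/b!$, and $\pi_b=0$ for $b<0$,
$$f_0(a,b)=\E[\pi_a(x)\pi_b(y)],\qquad f_1(a,b)=\tfrac12\E\big[\pi_a(x)\big(\pi_b(y+\delta)+\pi_b(y-\delta)\big)\big].$$
Let $b'=(b-2)\vee0$. Since $\pi_b''=\pi_{b-2}-2\pi_{b-1}+\pi_b$, we have $|\pi_b''|\le2(2y)^{b'}/b'!$ on $[0,2y]$. Taylor's theorem and the inequality $b\le b'+2$ give
$$|f_1-f_0|(a,b)\le\frac{2^{b'}}{a!\,b'!}\E[\delta^2x^ay^{b'}],\qquad f_0(a,b)\ge\frac{1}{e\,a!\,b!}\E[x^ay^{b'+2}].$$
The ratio $\delta/y=\eta(1\wedge t/\bar\lambda_{J_1})$ is a nonincreasing function of $y$, while $x^ay^{b'}$ is a nondecreasing one. Chebyshev's association inequality, under the law reweighted by $y^2$, gives
$$\E[\delta^2x^ay^{b'}]\le\frac{\E\delta^2}{\E y^2}\,\E[x^ay^{b'+2}].$$
The left side is also at most $\E\delta^2$. Using each of these two bounds once,
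$$\sum_{a,b\ge0}\frac{(f_1-f_0)^2}{f_0}\le\frac{(\E\delta^2)^2}{\E y^2}\sum_{a,b\ge0}\frac{e\,4^{b'}b!}{a!\,(b'!)^2}=K_1\frac{(\E\delta^2)^2}{\E y^2},$$
where $K_1$ is a finite absolute constant. Now $\E\delta^2\le\eta^2n^2hR_m/(32N)$ and $\E y^2\ge n^2R_m^2/(64N)$. Taking the product over the $N$ coordinates gives $1+\chi^2\le\exp(K_1\eta^4L/16)$, which is at most $e^{L/10}$ for small $\eta$. Lemma~\ref{lem:poisson} completes the proof of \emph{(ii)}.

\medskip
\noindent\emph{(iii)} The test in \emph{(i)} depends on $\lambda$ only through $r$ and $s$. Let $r$ range over the powers of $2$ in $[1/n,4]$, and $s$ over those in $[1/(2n),1]$. This gives $N_0\lesssim\log^2(en)$ pairs. Run each test at level $\alpha/N_0$, and reject if any of them does. The combined test has level $\alpha$, and $L$ is replaced in each test by $\log(N_0/\alpha)\lesssim L'$. With this value of $L$, we have $s_*\ge1/n$, because $R_m\le1$. If $\rho\vee(L/n)>2$, the statement is vacuous for large $K$. Otherwise some pair in the grid satisfies \eqref{eq:rs} with $r\le2(\rho\vee(L/n))$, and the proof of \emph{(i)} applies.

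\medskip
\noindent\emph{Centered operators.} We use the representation of the centered covariance by pairwise differences, as in \citet{Sterge21}. If $X,X'\sim P$ are independent, then $(X-X')/2$ lies in the unit ball, and its second moment is half the centered covariance of $P$. Applying \emph{(i)} and \emph{(iii)} to the differences of disjoint pairs changes only the constants. The distributions used in \emph{(ii)} have mean zero.\qed

\subsection{Proof of Corollary~\ref{cor:dim}}\label{pf:dim}
\emph{Upper Bound:} As before, we may assume that the four batches are available. Let $\xi^2=hd/\sqrt{d\wedge m}$. Since $\eps^*(\cP)\le2$, we may also assume $\xi\le1$ and $L\le n$. Then $h^2d\le\xi^4\le\xi^2$. Take
$$u=\frac{16}{d\wedge m},\qquad w(x)=\frac{h\sqrt u}{x+u},\qquad\ell=d.$$
For any $P\in\cP$ we have $\sum_j\mu_j\le1$. Therefore $\sum_j\mu_j^2w(\mu_j)^2\le h^2\sum_j\mu_j\le h^2$, and
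$$h^2\sum_{j\le d}\Big(1+\frac1{w(\mu_j)}\Big)\le h^2d+\frac{h(1+du)}{\sqrt u}\le9\xi^2.$$
Proposition~\ref{prop:test} applies with $\varrho=3\xi+\sqrt{L/n}$.

\noindent\emph{Lower Bound:} Apply Theorem~\ref{thm:main}\emph{(ii)} with
$$\lambda_j=\frac1{2d}+\frac{\mathbf 1\{j\le d\wedge m\}}{2(d\wedge m)},\qquad j\le d.$$
Then $\tau=1$ and $\rho_0^2=L/n$. If $\ell\le d/2$, then $T_\ell\ge1/4$. If $\ell>d/2$, then $S_\ell\gtrsim d^{1/3}$. Hence $\rho_1^2\gtrsim1\wedge h\sqrt d$. When $m\le d$, we also have $R_m^2\ge1/(4m)$, so $\rho_2^2\gtrsim1\wedge(hd/\sqrt m)$. This proves the first display of the corollary, and the second follows by solving for $n$.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{pf:poly}
\emph{(i)} Here $h\asymp1/n$ and $\rho_0\asymp n^{-1/2}$. Comparison with integrals gives $T_\ell\asymp(\ell+1)^{1-\beta}$ and $R_m\asymp m^{-(2\beta-1)/(2\beta)}$. For $\ell\ge1$, the sum $S_\ell$ is of order $\ell^{1-2\beta/3}$, $\log(e\ell)$ or $1$, according as $\beta$ is less than, equal to or greater than $3/2$. Each infimum involves one decreasing and one increasing term, so its order is found by balancing them. For $\rho_1$, this gives the three cases in the statement. For $\rho_2$, it gives $\ell\asymp(hR_m)^{-1/(2\beta-1)}$ and $\rho_2\asymp(hR_m)^{(\beta-1)/(2\beta-1)}$, which is the first term.

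\noindent\emph{(ii)} For $m=n$, the first term is $n^{-\kappa}$ with $\kappa=\frac{(\beta-1)(4\beta-1)}{2\beta(2\beta-1)}$. Since $\kappa<\frac{2\beta-2}{2\beta-1}$, this term dominates when $\beta\le3/2$. For $\beta>3/2$, we have $\kappa\ge1/2$ if and only if $2\beta^2-4\beta+1\ge0$, that is, $\beta\ge1+1/\sqrt2$.\qed

\appendix
\section{Technical Results}\label{app}
The first lemma compares a random resolvent with its population version on a fixed vector. Its proof is a leave-one-out stability argument of the kind used by \citet{Bousquet02} and \citet{Mourtada22}. For a positive operator $B$ and a vector $z$, write $|z|_B^2=\inner{z}{Bz}$.

\begin{lemma}\label{lem:stab}
Let $Z_1,\dots,Z_N$ be independent random operators on a separable Hilbert space, with $0\preceq Z_i\preceq I$. Put $Z=\sum_iZ_i$ and $\bar Z=\E Z$. Fix a bounded operator $\Psi\succeq16I$ and a vector $y$, and let $\hat z=(\Psi+Z)^{-1}y$ and $z=(\Psi+\bar Z)^{-1}y$. Then
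$$\E|\hat z-z|_{\Psi+\bar Z}^2\le|z|_{\bar Z}^2\qquad\text{and}\qquad\E|\hat z|_{\bar Z}^2\le4|z|_{\bar Z}^2.$$
\end{lemma}
\begin{proof}
Let $\hat z_i=(\Psi+Z-Z_i)^{-1}y$, $\bar Z_i=\E Z_i$ and $s_i^2=\E|\hat z|_{Z_i}^2$. Since $(\Psi+Z-Z_i)(\hat z_i-\hat z)=Z_i\hat z$ and $Z_i^2\preceq Z_i$, we have $(\E\norm{\hat z_i-\hat z}^2)^{1/2}\le s_i/16$. The vector $\hat z_i$ is independent of $Z_i$, so
$$\big(\E|\hat z|_{\bar Z_i}^2\big)^{1/2}\le\big(\E|\hat z_i|_{\bar Z_i}^2\big)^{1/2}+\frac{s_i}{16}=\big(\E|\hat z_i|_{Z_i}^2\big)^{1/2}+\frac{s_i}{16}\le\frac98s_i.$$
Put $r^2=\E|\hat z|_{\bar Z}^2$. Squaring and summing over $i$ gives $\E|\hat z|_Z^2\ge\frac{64}{81}r^2\ge\frac34r^2$.

The vector $z$ minimizes $f(x)=|x|_{\Psi+\bar Z}^2-2\inner{y}{x}$, and $\hat z$ minimizes $\hat f(x)=|x|_{\Psi+Z}^2-2\inner{y}{x}$. Hence $\E\hat f(\hat z)\le\E\hat f(z)=f(z)$, and
$$\E|\hat z-z|_{\Psi+\bar Z}^2=\E f(\hat z)-f(z)\le\E\big[f(\hat z)-\hat f(\hat z)\big]=r^2-\E|\hat z|_Z^2\le r^2/4.$$
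The triangle inequality now gives $r\le|z|_{\bar Z}+r/2$. Thus $r\le2|z|_{\bar Z}$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $w$ be as in \eqref{eq:weight}, $C=C_P$ and $\mu_j=\mu_j(C)$. Then
\begin{itemize}
\item[(i)] $\E\norm{C^{1/2}w(\Ch)C^{1/2}}_2^2\le4\sum_j\mu_j^2w(\mu_j)^2$;
\item[(ii)] $\E\,w(\Ch)^{-1}\preceq w(C)^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Both claims are immediate if $m=\infty$, so let $m$ be finite.

\emph{(i)} Let $(\phi_j)$ be orthonormal eigenvectors of $C$ for its nonzero eigenvalues. For $u\ge16/m$, Lemma~\ref{lem:stab} with $Z_i=X_i^{(0)}\otimes X_i^{(0)}$ and $\Psi=muI$ gives
$$\big(\E\norm{C^{1/2}(\Ch+uI)^{-1}\phi_j}^2\big)^{1/2}\le\frac{2\sqrt{\mu_j}}{\mu_j+u}.$$
Integrating against $\nu$ with Minkowski's inequality yields $\E\norm{C^{1/2}w(\Ch)\phi_j}^2\le4\mu_jw(\mu_j)^2$. Multiply by $\mu_j$ and sum over $j$.

\emph{(ii)} Fix $y\in\Hk$. Let $z=w(\Ch)^{-1}y$ and $f_u=(C+uI)^{-1}w(C)^{-1}y$, so that $\int f_u\,d\nu(u)=y$. By the Cauchy--Schwarz inequality,
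$$\inner{z}{y}^2\le\int\inner{z}{(\Ch+uI)^{-1}z}\,d\nu(u)\int\inner{f_u}{(\Ch+uI)f_u}\,d\nu(u).$$
The first integral equals $\inner{z}{y}$, so $\inner{y}{w(\Ch)^{-1}y}$ is at most the second. The expectation of the second integral is $\inner{y}{w(C)^{-1}y}$.
\end{proof}

The next lemma bounds the noise in the witness. The last step of its proof is the argument for the $L^2$ case of the dual noncommutative Doob inequality \citep[see][]{Junge02}.

\begin{lemma}\label{lem:var}
Let $M$ be a bounded positive invertible operator with an orthonormal eigenbasis. For all $P,Q\in\cP$,
$$\int\norm{\J_M^{-1}(x\otimes x)}_\Sigma^2\,d(P+Q)(x)\le8\norm{M^{-1/2}\Sigma M^{-1/2}}_2^2.$$
\end{lemma}
\begin{proof}
Let $(\gamma_j,\phi_j)$ be the eigenpairs of $M$. Put $x_j=\inner{x}{\phi_j}$, $y=M^{-1/2}x$ and $\Gamma=M^{-1/2}\Sigma M^{-1/2}$. The operator $\J_M^{-1}(x\otimes x)$ maps $\phi_j$ to $2x_j(M+\gamma_jI)^{-1}x$. Therefore
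$$\norm{\J_M^{-1}(x\otimes x)}_\Sigma^2=4\sum_jx_j^2\norm{\Gamma^{1/2}M(M+\gamma_jI)^{-1}y}^2.$$
Let $\Pi_s$ be the spectral projection of $M$ for $(s,\infty)$. For $\gamma>0$,
$$M(M+\gamma I)^{-1}=\int_0^\infty\Pi_s\,\frac{\gamma}{(s+\gamma)^2}\,ds,$$
and $\gamma(s+\gamma)^{-2}$ is a probability density. Set $\kappa_x(s)=\sum_jx_j^2\gamma_j(s+\gamma_j)^{-2}$, so that $\int_0^\infty\kappa_x(s)\,ds=\norm{x}^2\le1$. Define the positive operators
$$\Gamma_s=\int\kappa_x(s)\,y\otimes y\,d(P+Q)(x),\qquad\Theta=\int_0^\infty\Pi_s\Gamma_s\Pi_s\,ds.$$
Then $\int_0^\infty\Gamma_s\,ds\preceq\Gamma$ and $\tr\Theta\le\tr\Gamma<\infty$. By Jensen's inequality, the integral in the statement is at most $4\tr(\Gamma\Theta)$. Since $\Pi_s\Pi_{s'}=\Pi_{s'}\Pi_s=\Pi_s$ for $s'<s$,
$$\norm{\Theta}_2^2=2\iint_{s'<s}\tr\big(\Pi_s\Gamma_s\Pi_s\,\Gamma_{s'}\big)\,ds'\,ds\le2\tr(\Theta\Gamma)\le2\norm{\Theta}_2\norm{\Gamma}_2.$$
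Thus $\norm{\Theta}_2\le2\norm{\Gamma}_2$, and $4\tr(\Gamma\Theta)\le8\norm{\Gamma}_2^2$.
\end{proof}

\begin{lemma}\label{lem:bet}
Let $A$ be a fixed bounded self-adjoint operator, $g=n\tr(\Delta A)$ and $v=n\tr(\Sigma A^2)$. If $g\ge240L$ and $v\le g/6$, then $\Pb\{W(A)\ge2/\alpha\}\ge0.95$.
\end{lemma}
\begin{proof}
Write $W(A)=\prod_i(1+\xi_i)$, where the $\xi_i$ are i.i.d.\ and $|\xi_i|\le1/2$. Then $\log W(A)\ge\sum_i(\xi_i-\xi_i^2)$. Since $|x-\psi(x)|\le x^2$, we have $-A^2\preceq A-\psi(A)\preceq A^2$, and hence $n\E\xi_1\ge g-v$. Since $\inner{x}{\psi(A)x}^2\le\inner{x}{A^2x}$ on the unit ball, we also have $n\E\xi_1^2\le2v$. The sum therefore has mean at least $g-3v\ge g/2$ and variance at most $\frac94\cdot2v\le3g/4$. By Chebyshev's inequality, it is at least $g/4\ge\log(2/\alpha)$ with probability at least $1-12/g\ge0.95$.
\end{proof}

\begin{lemma}\label{lem:seq}
For $t>0$, let $F(t)=\sum_j(\lambda_j\wedge t^{1/3}\lambda_j^{2/3})$ and $\ell(t)=\#\{j:\lambda_j>t\}$.
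\begin{itemize}
\item[(i)] We have $F(t)=T_{\ell(t)}+t^{1/3}S_{\ell(t)}=\min_\ell(T_\ell+t^{1/3}S_\ell)$. Also $t\ell(t)\le F(t)$ and $\sum_j(\lambda_j^2\wedge t^{4/3}\lambda_j^{2/3})\le tF(t)$.
\item[(ii)] If $r>\rho_1$ and $t=h^2/r$, then $T_{\ell(t)}\le F(t)\le2r$ and $h^2\ell(t)\le2r^2$.
\item[(iii)] If $tF(t)\ge h^2$, then $\rho_1\le2F(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part \emph{(i)} follows term by term, treating $\lambda_j>t$ and $\lambda_j\le t$ separately. For \emph{(ii)}, choose $\ell$ with $T_\ell+h^{1/2}S_\ell^{3/4}\le r$. Then $T_\ell\le r$ and $t^{1/3}S_\ell\le r$, and the claims follow from \emph{(i)}. For \emph{(iii)}, take $\ell=\ell(t)$. Then $T_\ell\le F(t)$ and $h^{1/2}S_\ell^{3/4}\le F(t)^{1/4}(t^{1/3}S_\ell)^{3/4}\le F(t)$.
\end{proof}

The last lemma is the usual Poissonization and second-moment argument, arranged to keep the dependence on $\alpha$. Call $p\in[0,\infty)^N$ \emph{admissible} if its $j$th largest entry is at most $\lambda_j$ for every $j\le N$.

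\begin{lemma}\label{lem:poisson}
Let Assumptions~\ref{as:data} and~\ref{as:env} hold, and let $(p,q)$ be a random pair of vectors in $[0,\infty)^N$, where $N\le\dim\Hk$ is finite. Given $(p,q)$, draw independent counts $U_i\sim\Poi(8mp_i)$ and $V_i\sim\Poi(8nq_i)$. If $m=\infty$, assume that $p$ is deterministic and omit $U$. Let $\Pb_1$ be the marginal law of the counts, let $\Pb_0$ be their marginal law when $q$ is replaced by $p$, and put $1+\chi^2=\int(d\Pb_1/d\Pb_0)^2\,d\Pb_0$. Suppose that
\begin{itemize}
\item[1.] $p$ is admissible with probability at least $1-\alpha/10$;
\item[2.] with probability at least $0.9$, both vectors are admissible and $\norm{p-q}_1\ge4\eps$;
\item[3.] $\Pb_1\ll\Pb_0$ and $1+\chi^2\le e^{L/10}$.
\end{itemize}
Then the conclusion of Theorem~\ref{thm:main}(ii) holds with $\eps$ in place of $c\rho$.
\end{lemma}
\begin{proof}
Let $z_p=1+\norm{p}_1$. Let $P_p$ put mass $1/z_p$ at the origin and mass $p_i/(2z_p)$ at each of $\pm e_i$. Its covariance is $C_p=\operatorname{diag}(p)/z_p$, and $1/z_p=1-\tr C_p$. If $p$ and $q$ are admissible, then $P_p,P_q\in\cP(\lambda)$ and
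$$\norm{p-q}_1\le z_q\norm{C_p-C_q}_1+z_q\norm{p}_1\Big|\frac1{z_q}-\frac1{z_p}\Big|\le z_pz_q\norm{C_p-C_q}_1\le4\norm{C_p-C_q}_1.$$

Suppose that some test violates the conclusion. We turn it into a test based on the counts. Form a list containing $U_i$ copies of $e_i$ for each $i$, together with an independent $\Poi(8m)$ number of zeros. Attach independent uniform signs and shuffle. Given $(p,q)$, this is an i.i.d.\ sample from $P_p$, whose size is independent of the values and has law $\Poi(8mz_p)$. Form a second list in the same way from $V$, with $n$ in place of $m$. Run the test on the first $m$ and $n$ entries, and accept if either list is too short. If $m=\infty$, give the test $P_p$ in place of the first list.

By the Chernoff bound, each list is too short with probability at most $8e^{-7}<0.01$. The rejection probability $\varphi$ of the new test, as a function of the counts, therefore satisfies
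$$\E_0\varphi\le1.1\alpha,\qquad\E_1\varphi\ge0.9\cdot0.98\cdot0.75>0.66.$$
On the other hand, the Cauchy--Schwarz inequality and $\alpha\le1/4$ give
$$\E_1\varphi\le\sqrt{(1+\chi^2)\,\E_0\varphi}\le\sqrt{1.1\,\alpha^{0.9}}<0.57,$$
which is a contradiction.
\end{proof}

\end{document}
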